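# Scenario approximations for mixed-integer mean-CVaR recourse models with fat tails: sharp dependence on risk level and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scenarios are needed to approximate a mixed-integer recourse model with conditional value-at-risk at a small tail probability $\beta$. The right-hand side is driven by $m$ independent random variables with power-law tails of index $\kappa>1$. Ordinary sampling uses order $1/\beta$ scenarios. We show that for $\beta\le m^{-b}$, with fixed $b>\max\{0,\kappa/2-1\}$, the model is close to one with inflated tails and a moderate risk level. Consequently, a number of scenarios independent of both $\beta$ and $m$ suffices if the cost of repairing each random component is known. Order $m^{1-1/\kappa}$ suffices if it is not. These counts are for fixed accuracy and carry the logarithm of a covering number of the first-stage feasible set. The error is measured against an explicit risk scale, and it is a relative error for models with balanced two-sided costs.

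For methods that treat the second stage as a black box, we prove lower bounds with matching exponents at every risk level $\beta=m^{-b}$. In particular, the exponent of ordinary sampling cannot be improved for $b\le\kappa/2-1$ as the required error tends to zero.

**Key words:** stochastic programming, conditional value-at-risk, integer recourse, fat tails, scenario generation, oracle complexity

## 1 Introduction.

A planner who chooses a mean-risk objective usually wants protection against events that are rare and expensive. Such a planner works with a small tail probability, and often with fat-tailed data. An ordinary sample then contains few of the outcomes that determine the objective. In this paper we determine how much sampling is really necessary.

The model is

$$\min_{x\in X}\{cx+Q_1(x)+\rho Q_\beta(x)\},\qquad Q_\beta(x):=\mathrm{CVaR}_\beta[v(h+\omega-Tx)],\tag{1}$$

where $X\subseteq\mathbb R^{n_1}$, $\rho\ge0$, and

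$$v(s):=\min_y\{qy: Wy=Ls,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m.\tag{2}$$

For $\beta\in(0,1]$ we use

$$\mathrm{CVaR}_\beta[Y]:=\inf_{\alpha\in\mathbb R}\{\alpha+\beta^{-1}\mathbb E(Y-\alpha)^+\},$$

so that $Q_1$ is the expected recourse cost. The usual model has $L=I$. Other choices of $L$ let one random component enter several constraints, as in two-sided simple integer recourse.

Schultz and Tiedemann (2006) study the structure of such models. Van Beesten (2017) and van Beesten and Romeijnders (2020) construct convex approximations with error bounds, building on Romeijnders et al. (2016). Their general bound grows like $1/\beta$. For one-dimensional simple integer recourse with a unimodal fat-tailed density, however, van Beesten (2017, Proposition 5) shows that the error vanishes as $\beta\downarrow0$. This suggests that fat tails and extreme risk aversion together make a model easier. With many random components, though, even a convex approximation has to be discretized before it can be solved. We ask whether the suggestion survives that step.

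Sample average approximation (Kleywegt et al., 2002) needs order $1/\beta$ scenarios just to see the tail. Importance sampling can remove this factor for heavy-tailed sums and their risk measures (Asmussen and Kroese, 2006; Hult and Svensson, 2009). Blanchet et al. (2020) obtain sample sizes that are uniform in the risk level for chance constraints, with a constant-factor guarantee. Deo and Murthy (2020) extrapolate CVaR from a less extreme level, and Deo and Murthy (2021) give asymptotically efficient importance samplers that treat the loss as a black box. These guarantees concern a fixed model as the event becomes rarer. They do not identify the optimal dependence on the dimension, or how small $\beta$ must be compared with it.

Our contribution is to settle both questions for independent power-law components. The table shows how many evaluations of $v$ are necessary and sufficient to estimate $Q_\beta(x)$ with small fixed relative error $\varepsilon$ at $\beta=m^{-b}$. It applies to i.i.d. components and to the balanced models of Definition 2. The *repair price* of a component is the unit cost of correcting a deviation in that component alone.

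| Risk level | Repair prices known | Repair prices unknown |
|---|---|---|
| $0<b\le\kappa/2-1$ | $m^{b-O(\varepsilon)}$ | $m^{b-O(\varepsilon)}$ |
| $b>\max\{0,\kappa/2-1\}$ | $O(1)$ | $\Theta(m^{\min\{b,\,1-1/\kappa\}})$ |

The upper bounds do not use convexity, so they apply to the mixed-integer model itself. They rest on an exchange principle: multiply the probability of extreme values of every component, and also $\beta$, by one large factor. We then sample with equal weights and no likelihood ratios. When the prices are unknown, one scenario may contain many extreme components at once. This bias is essential. For $\beta$ well below $1/m$, every unbiased scheme that does not depend on $v$ needs at least $m/2$ scenarios.

Inflating the probabilities of rare events is familiar from failure biasing (Shahabuddin, 1994), where likelihood ratios undo it. Testing many components at once goes back to Dorfman (1943). The critical level $m^{1-\kappa/2}$ is, up to logarithms, where the Gaussian and one-jump approximations of a sum meet (Nagaev, 1979).

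Section 2 explains how we measure the error. Section 3 derives the scenario approximations and Section 4 the lower bounds. Section 5 discusses the results.

We take $W$, $L$ and $q$ to be rational and $v$ to be finite and not identically zero. We use the following conditions on $\omega$.

**Assumption 1** The components of $\omega$ are independent with mean zero. For some $\kappa>1$, they satisfy $\mathbb P\{|\omega_i|>t\}\le t^{-\kappa}$ for all $t>0$.

**Assumption 2** For some $c_0\in(0,1]$, we have $\mathbb P\{|\omega_i|>t\}\ge c_0t^{-\kappa}$ for all $i$ and all $t\ge1$.

Assumption 1 is in force throughout, and Assumption 2 only where stated. Means and scales can be absorbed into $h$, $L$ and $T$, so Pareto and Student distributions are covered. The letter $C$ denotes constants that may change from line to line. They depend only on $\kappa$ and, where these occur, on $b$ and $c_0$.

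## 2 Preliminaries: measuring the error.

Let $v_{LP}$ be the LP-relaxation of $v$. The integrality gap $\gamma:=\sup_s(v(s)-v_{LP}(s))$ is finite (Cook et al., 1986), and

$$\|s\|_v:=\max\{v_{LP}(s),v_{LP}(-s)\}$$

is a seminorm.

**Definition 1** The repair price of component $i$ is $a_i:=\sup_{t\in\mathbb R}v(te_i)/(1+|t|)$. With $\omega'$ an independent copy of $\omega$, the *risk scale* is

$$\sigma_\beta:=\beta^{-1/\kappa}\|a\|_\kappa+\mathrm{CVaR}_\beta[\|\omega-\omega'\|_v]+\gamma .$$

Feasible recourse actions can be added, so $v$ and $v_{LP}$ are subadditive. It follows that

$$|v(s+te_i)-v(s)|\le a_i(1+|t|),\tag{3}$$

$$|v(s)-v(s')|\le\|s-s'\|_v+\gamma .\tag{4}$$

In particular $a\ne0$. Section 3 uses no other properties of $v$.

We record some standard facts. Assumption 1 gives

$$\mathbb E[|\omega_i|^u;\,|\omega_i|>t]\le\frac{\kappa}{\kappa-u}\,t^{u-\kappa},\qquad 0\le u<\kappa,\ t>0.\tag{5}$$

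CVaR is coherent and equals the average of the upper $\beta$-fraction of quantiles (Rockafellar and Uryasev, 2002). Hence

$$|\mathrm{CVaR}_\beta[Y]-\mathrm{CVaR}_\beta[Y']|\le\mathbb E|Y-Y'|/\beta.\tag{6}$$

For $Y\ge0$ and $t>0$,

$$\mathrm{CVaR}_\beta[Y]=\int_0^\infty\min\{1,\mathbb P\{Y>u\}/\beta\}\,du\ \ge\ t\min\{1,\mathbb P\{Y\ge t\}/\beta\}.\tag{7}$$

For convex nondecreasing $\phi\ge0$,

$$\phi(\mathrm{CVaR}_\beta[Y])\le\mathrm{CVaR}_\beta[\phi(Y)]\le\mathbb E\phi(Y)/\beta.\tag{8}$$

Finally, $S:=\omega-\omega'$ has independent symmetric components. Put $S^*:=\max_i\|e_i\|_v|S_i|$. The inequalities of Lévy and Hoffmann-Jørgensen (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.7) state that

$$\mathbb P\{S^*>t\}\le2\,\mathbb P\{\|S\|_v>t\},\tag{9}$$

$$\mathbb P\{\|S\|_v>3t\}\le4\,\mathbb P\{\|S\|_v>t\}^2+\mathbb P\{S^*>t\}.\tag{10}$$

Our error bounds have the form $\varepsilon\sigma_\beta$. For the following models this is a relative error.

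**Definition 2** Let $\chi\ge1$. The model is *$\chi$-balanced* if $\|s\|_v\le\chi v_{LP}(s)$ for all $s$, $a_i\le\chi\|e_i\|_v$ for all $i$, and $\gamma\le\chi\,\mathbb E\|\omega\|_v$.

Continuous recourse with $v$ a seminorm is 1-balanced. Under Assumption 2, two-sided simple integer recourse in any dimension is $(\chi_0/c_0)$-balanced, provided that its batch sizes are at most one and its ratios $q_i^+/q_i^-$ lie in $[1/\chi_0,\chi_0]$.

**Lemma 1** *Under Assumption 2, a $\chi$-balanced model satisfies $\sigma_\beta\le C\chi^2Q_\beta(x)$ for all $x$ and $\beta$.*

**Proof.** For $t\ge1$,
$$\mathbb P\{|S_i|>t\}\ge\mathbb P\{|\omega_i|>3t\}\,\mathbb P\{|\omega_i'|\le2\}\ge c_1t^{-\kappa},\qquad c_1:=3^{-\kappa}c_0/2.$$
Let $t_0:=\beta^{-1/\kappa}(\sum_i\|e_i\|_v^\kappa)^{1/\kappa}$, which is at least every $\|e_i\|_v$. By independence, $\mathbb P\{S^*>t_0\}\ge1-e^{-c_1\beta}\ge c_1\beta/2$. Then (7) and (9) give $\mathrm{CVaR}_\beta[\|S\|_v]\ge c_1t_0/4$.

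Moreover, $\beta^{-1/\kappa}\|a\|_\kappa\le\chi t_0$, and $\gamma\le\chi\mathbb E\|S\|_v$ by Jensen's inequality. Thus $\sigma_\beta\le C\chi\,\mathrm{CVaR}_\beta[\|S\|_v]$. Finally,
$$\mathrm{CVaR}_\beta[\|S\|_v]\le2\,\mathrm{CVaR}_\beta[\|h+\omega-Tx\|_v]\le2\chi Q_\beta(x).\qquad\square$$

## 3 Scenario approximations for general mixed-integer CVaR models.

We first replace $(\omega,\beta)$ by a stressed vector $\tilde\omega$ and a larger tail probability $\pi$. We then sample from $\tilde\omega$.

### 3.1 The stressed distribution.

Fix $b>\max\{0,\kappa/2-1\}$ and $\varepsilon\in(0,1)$. Choose $r$, depending only on $\kappa$ and $b$, with
$$\max\{1,\kappa/(1+b)\}<r<\min\{2,\kappa\}.$$
Put

$$\eta:=\min\Big\{\frac r\kappa-\frac{\kappa-r}{\kappa b},\ \frac{r-1}{\kappa-1}\Big\}\in(0,1),\qquad\delta:=\frac{\eta\varepsilon}{12},\qquad\pi_0:=(\varepsilon/2)^{C_0}.$$

We will need finitely many inequalities of the form $C\delta^{-C}\pi_0^{1/C}\le1$. They all hold once $C_0=C_0(\kappa,b)$ is large enough, and we invoke them with the words "by the choice of $\pi_0$".

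We use two kinds of thresholds:

- *Uniform thresholds* are $\tau_i:=\delta\beta^{-1/\kappa}$. For these we put $m_*:=m$.
- *Priced thresholds* are $\tau_i:=\delta\beta^{-1/\kappa}\|a\|_\kappa/a_i$, with $\tau_i=\infty$ if $a_i=0$. For these we put $m_*:=1$.

Uniform thresholds do not depend on $v$. Until the end of Section 3.2 we suppose that

$$\beta\le m^{-b},\qquad\beta\le\pi\le\pi_0\,m_*^{1/\kappa-1}.\tag{11}$$

Put $H:=\pi/\beta$ and $p_i:=\mathbb P\{|\omega_i|>\tau_i\}$. By the choice of $\pi_0$, we have $\tau_i\ge1$ and $Hp_i\le\pi\delta^{-\kappa}\le1/2$.

**Definition 3** The *stressed vector* $\tilde\omega$ is obtained from $\omega$ as follows. Independently for each $i$, and independently of $\omega$, replace $\omega_i$ with probability $(H-1)p_i/(1-p_i)$ by a fresh draw from the law of $\omega_i$ given $|\omega_i|>\tau_i$.

The replacement probability is at most $Hp_i$. On $\{|t|>\tau_i\}$, the law of $\tilde\omega_i$ is exactly $H$ times that of $\omega_i$. Elsewhere it is at most the law of $\omega_i$. If $\pi=\beta$, then $\tilde\omega=\omega$.

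### 3.2 Exchanging the risk level for stress.

Fix $x$ and write $g(s):=v(h+s-Tx)$. Rescaling the costs does not change the thresholds. We may therefore assume in this subsection that

$$\beta^{-1/\kappa}\|a\|_\kappa=1,\qquad\text{so that}\qquad\sum_ia_i^\kappa=\beta\quad\text{and}\quad a_i\le\delta.\tag{12}$$

Call component $i$ *large* if $a_i|\tilde\omega_i|>\delta$. For both kinds of thresholds, this implies $|\tilde\omega_i|>\tau_i$. Let $I_i$ indicate that $i$ is large, and put

$$\ell:=\sum_iI_i,\qquad J_i:=2a_i|\tilde\omega_i|I_i,\qquad J:=\sum_iJ_i.$$

These variables do not depend on $x$. Let $\bar\omega$ be $\tilde\omega$ with its large components set to zero, and let $G:=g(\bar\omega)$. By (3) and $\tau_i\ge1$,

$$|g(\tilde\omega)-G|\le J.\tag{13}$$

**Lemma 2** *The following bounds hold.*

*(i) $\mathbb E\ell\le\pi\delta^{-\kappa}$, $\ \mathbb EJ\le C\pi\delta^{-\kappa}$, and $\mathbb E[J(\ell-1)^+]\le C\pi^2\delta^{-2\kappa}$.*

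*(ii) $\sum_i\mathbb E[J_i;J_i>t]\le C\pi t^{1-\kappa}$ for $t\ge2\delta$.*

*(iii) $H\sum_ia_i^u\,\mathbb E[|\omega_i|^u;|\omega_i|>\tau_i]\le C\delta^{-\kappa}\pi m_*^{1-u/\kappa}$ for $u\in\{1,r\}$.*

**Proof.** On large values, the law of $\tilde\omega_i$ is $H$ times that of $\omega_i$, and $H\sum_ia_i^\kappa=\pi$. So (5) gives (ii) and the first two bounds in (i). For the third, note that $J(\ell-1)^+=\sum_iJ_i(\ell-I_i)$ and that $J_i$ is independent of $\ell-I_i$.

By (5), the left side of (iii) is at most $CH\sum_ia_i^u\tau_i^{u-\kappa}$. For priced thresholds this equals $C\delta^{u-\kappa}\pi$. For uniform thresholds, use $\tau_i^{u-\kappa}=\delta^{u-\kappa}\beta^{1-u/\kappa}$ and Hölder's inequality, $\sum_ia_i^u\le m^{1-u/\kappa}\beta^{u/\kappa}$. $\square$

With uniform thresholds, $\bar\omega$ may still contain many stressed components. Nevertheless $G$ is almost constant, even at probability level $\pi$.

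**Lemma 3** *The variable $Z:=(|G-\mathbb EG|-\varepsilon)^+$ satisfies $\mathbb E[e^Z-1]\le4\pi^2$.*

**Proof.** Reveal the components of $\bar\omega$ in order, and let $d_1,\dots,d_m$ be the martingale differences of $G$. Let $\bar\omega_i'$ be an independent copy of $\bar\omega_i$. By (3),
$$|d_i|\le a_i\,\mathbb E\big[1+|\bar\omega_i-\bar\omega_i'|\ \big|\ \bar\omega_i\big]\le3\delta .$$
The conditional variance of $d_i$ is therefore at most $V_i:=2a_i^2+4\mathbb E(a_i\bar\omega_i)^2$.

Both $a_i$ and $a_i|\bar\omega_i|$ are at most one, so their squares are at most their $r$th powers. Hölder's inequality and Lemma 2(iii) give

$$\begin{aligned}\sum_iV_i&\le C\sum_ia_i^r\big(1+H\,\mathbb E[|\omega_i|^r;|\omega_i|>\tau_i]\big)\\&\le Cm^{1-r/\kappa}\beta^{r/\kappa}+C\delta^{-\kappa}\pi m_*^{1-r/\kappa}\ \le\ C\delta^{-\kappa}\pi^\eta .\end{aligned}$$

The last step uses $m\le\beta^{-1/b}$, $\beta\le\pi$ and $m_*\le\pi^{-\kappa/(\kappa-1)}$, all of which follow from (11).

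A centered variable with $|d|\le B$ satisfies $\mathbb Ee^{\pm\lambda d}\le\exp(B^{-2}e^{\lambda B}\mathbb Ed^2)$ for $\lambda\ge0$, as the power series shows. Apply this conditionally to each $d_i$, with $B=3\delta$ and $\lambda=(2/\varepsilon)\ln(1/\pi)\ge1$. Then $e^{\lambda B}=\pi^{-\eta/2}$, and by the choice of $\pi_0$,
$$\mathbb Ee^{\pm\lambda(G-\mathbb EG)}\le\exp(C\delta^{-\kappa-2}\pi^{\eta/2})\le2.$$
Hence $\mathbb E[e^Z-1]\le\mathbb E[e^{\lambda Z}-1]\le e^{-\lambda\varepsilon}\,\mathbb Ee^{\lambda|G-\mathbb EG|}\le4\pi^2$. $\square$

We can now prove the exchange principle.

**Proposition 1** *Under (11), for either kind of threshold and every $x\in\mathbb R^{n_1}$,*
$$\big|Q_\beta(x)-\mathrm{CVaR}_\pi[v(h+\tilde\omega-Tx)]\big|\le9\varepsilon\,\beta^{-1/\kappa}\|a\|_\kappa .$$

**Proof.** Assume (12). Condition (11) remains true with $\pi$ replaced by $\beta$, so Lemmas 2 and 3 also apply to $\omega$ at level $\beta$. We mark the corresponding variables by a superscript $0$. Define
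$$F(\alpha):=\alpha+\pi^{-1}\mathbb E(g(\tilde\omega)-\alpha)^+,\qquad F^0(\alpha):=\alpha+\beta^{-1}\mathbb E(g(\omega)-\alpha)^+,$$
and let $\alpha_0:=\max\{\mathbb EG,\mathbb EG^0\}+\varepsilon$.

*Step 1: reduction to one large component.* Fix $\alpha\ge\alpha_0$ and put $\varphi:=(g(\tilde\omega)-\alpha)^+$. By (13), $\varphi\le Z+J$, and $J=0$ when $\ell=0$. Therefore
$$\Big|\mathbb E\varphi-\sum_i\mathbb E[\varphi I_i]\Big|=\big|\mathbb E[\varphi(1-\ell)]\big|\le\mathbb EZ+\mathbb E[Z\ell]+\mathbb E[J(\ell-1)^+].$$
Lemma 3 gives $\mathbb EZ\le4\pi^2$ and $\mathbb EZ^2\le8\pi^2$. Also $\mathbb E\ell^2\le\mathbb E\ell+(\mathbb E\ell)^2\le2\pi\delta^{-\kappa}$. By Cauchy–Schwarz, Lemma 2(i) and the choice of $\pi_0$,

$$\Big|\mathbb E\varphi-\sum_i\mathbb E[\varphi I_i]\Big|\le C\delta^{-2\kappa}\pi^{3/2}\le\varepsilon\pi.\tag{14}$$

The same argument bounds the corresponding difference for $\varphi^0:=(g(\omega)-\alpha)^+$ by $\varepsilon\beta$.

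*Step 2: the other stressed components interfere little.* Let $D_j:=a_j(1+|\tilde\omega_j-\omega_j|)$ if component $j$ was replaced, and $D_j:=0$ otherwise. Put $D:=\sum_jD_j$. A fresh draw has absolute value at least one, and $\mathbb E|\omega_j|\le C$. So Lemma 2(iii), (11) and the choice of $\pi_0$ give

$$\mathbb ED\le CH\sum_ja_j\mathbb E[|\omega_j|;|\omega_j|>\tau_j]\le C\delta^{-\kappa}\pi m_*^{1-1/\kappa}\le\varepsilon\delta^\kappa.\tag{15}$$

Let $\tilde\omega^{(i)}$ be $\tilde\omega$ with its $i$th component changed back to $\omega_i$. By independence of the components,
$$\mathbb E[\varphi I_i]=H\,\mathbb E\big[(g(\tilde\omega^{(i)})-\alpha)^+I_i^0\big].$$
By (3), $|g(\tilde\omega^{(i)})-g(\omega)|\le\sum_{j\ne i}D_j$, and this sum is independent of $I_i^0$. Hence
$$\Big|\pi^{-1}\sum_i\mathbb E[\varphi I_i]-\beta^{-1}\sum_i\mathbb E[\varphi^0I_i^0]\Big|\le\beta^{-1}\,\mathbb E\ell^0\,\mathbb ED\le\varepsilon .$$
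Together with (14), this shows that $|F(\alpha)-F^0(\alpha)|\le3\varepsilon$ for all $\alpha\ge\alpha_0$.

*Step 3: smaller values of $\alpha$.* By the choice of $\pi_0$, both $\mathbb E[Z+J]$ and $\mathbb E[Z^0+J^0]$ are at most $\varepsilon/4$. Thus
$$|\mathbb EG-\mathbb EG^0|\le\mathbb EJ+\mathbb ED+\mathbb EJ^0\le3\varepsilon .$$
Markov's inequality gives $\mathbb P\{g(\tilde\omega)>\mathbb EG-2\varepsilon\}\ge3/4>\pi$. A minimizer $\alpha^*$ of $F$ satisfies $\mathbb P\{g(\tilde\omega)>\alpha^*\}\le\pi$, so $\alpha^*\ge\mathbb EG-2\varepsilon\ge\alpha_0-6\varepsilon$.

The slope of $F$ is at most one. Restricting to $\alpha\ge\alpha_0$ therefore raises the minimum of $F$ by at most $6\varepsilon$. The same holds for $F^0$. The two unrestricted minima thus differ by at most $9\varepsilon$. $\square$

### 3.3 The sampling error.

We write $\widehat{\mathrm{CVaR}}$ for the CVaR of the empirical distribution of $N$ independent draws.

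**Lemma 4** *Let $\pi\in(0,1]$, $\varepsilon\in(0,1)$ and $A\ge1$. Suppose that*
$$|Y_k-y_k|\le A+Z_k+R,\qquad k=1,\dots,M,$$
*where the $y_k$ are constants, $Z_k,R\ge0$, $\mathbb E[e^{Z_k}-1]\le\varepsilon\pi$ and $\mathbb ER\le\varepsilon\pi$. If $N\ge CA^2\varepsilon^{-2}\pi^{-1}\ln(2MA/\varepsilon)$, then with probability at least $0.95$,*
$$\max_k\big|\widehat{\mathrm{CVaR}}_\pi[Y_k]-\mathrm{CVaR}_\pi[Y_k]\big|\le108\varepsilon .$$

**Proof.** Clip $Y_k$ to $[y_k-A,y_k+A]$. This changes it by at most $Z_k+R$, so by (6) its CVaR changes by at most $2\varepsilon$. The sample mean of $R$ exceeds $100\varepsilon\pi$ with probability at most $0.01$. The sample mean of $Z_k$ exceeds $2\varepsilon\pi$ with probability at most $(1+\varepsilon\pi)^Ne^{-2N\varepsilon\pi}\le e^{-N\varepsilon\pi}$. Outside these events, clipping changes each empirical CVaR by at most $102\varepsilon$.

After a translation, it remains to consider $Y$ with values in $[0,2A]$. Let $p=\mathbb P\{Y>t\}$ and let $\hat p$ be its empirical version. Then
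$$\mathbb P\big\{|\min\{\pi,\hat p\}-\min\{\pi,p\}|>\pi\varepsilon/A\big\}\le2\exp\big(-N\pi\varepsilon^2/(3A^2)\big).$$
For $p\le\pi$ this is Bernstein's inequality. For $p>\pi$ it follows by comparison with a binomial variable of success probability $\pi$.

Apply this bound at $t=\varepsilon,2\varepsilon,\dots,\lceil2A/\varepsilon\rceil\varepsilon$. The resulting Riemann sums for the true and empirical integrals in (7) differ by at most $3\varepsilon$. Each sum lies below its integral by at most $\varepsilon$, because the integrands are nonincreasing with values in $[0,1]$. So the integrals differ by at most $4\varepsilon$. A union bound over $t$ and $k$ completes the proof. $\square$

### 3.4 A uniform error bound.

Given independent copies $\tilde\omega^1,\dots,\tilde\omega^N$ of $\tilde\omega$, define

$$\hat Q_\beta(x):=\inf_\alpha\Big\{\alpha+\frac1{\pi N}\sum_{j=1}^N\big(v(h+\tilde\omega^j-Tx)-\alpha\big)^+\Big\}.\tag{16}$$

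*Ordinary sampling* means $\pi=\beta$ and $\tilde\omega=\omega$. For *stressed sampling* at accuracy $\varepsilon$, take $\delta$ and $\pi_0$ from Section 3.1 with $\varepsilon/250$ in place of $\varepsilon$, and put
$$\pi:=\max\{\beta,\ \pi_0m_*^{1/\kappa-1}\}.$$
If this gives $\pi=\beta$, stressed sampling is ordinary sampling.

Let $M_\beta$ be the least number of balls of radius $\varepsilon\sigma_\beta/4$, centered in $X$, that cover $X$ in the pseudometric
$$d(x,x'):=\sup_s|v(s-Tx)-v(s-Tx')|.$$
It does not increase as $\beta$ decreases. For finite $X$ we have $M_\beta\le|X|$. If $X$ has diameter $\Delta$ in the seminorm $\|T\cdot\|_v$ and $\gamma\le\varepsilon\sigma_\beta/8$, then (4) and the usual volume bound give
$$M_\beta\le\big(1+16\Delta/(\varepsilon\sigma_\beta)\big)^{n_1}.$$
The condition on $\gamma$ always holds for continuous recourse. For mixed-integer recourse it holds once $\beta$ is small enough.

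**Theorem 1** *Suppose that Assumption 1 holds. Let $\varepsilon\in(0,1)$, $\beta\in(0,1]$ and $b>\max\{0,\kappa/2-1\}$, and suppose that $M_\beta<\infty$. There is a constant $C=C(\kappa,b)$ such that, with $K:=(2/\varepsilon)^C$,*
$$\mathbb P\Big\{\sup_{x\in X}|\hat Q_\beta(x)-Q_\beta(x)|\le\varepsilon\sigma_\beta\Big\}\ge0.95$$
*in each of the following cases.*

*(a) We use ordinary sampling and $N\ge K\beta^{-1}\ln(2M_\beta)$.*

*(b) We have $\beta\le m^{-b}$, use stressed sampling with uniform thresholds, and take $N\ge Km^{1-1/\kappa}\ln(2M_\beta)$.*

*(c) We have $\beta\le m^{-b}$, use stressed sampling with priced thresholds, and take $N\ge K\ln(2M_\beta)$.*

**Proof.** Both $Q_\beta$ and $\hat Q_\beta$ are 1-Lipschitz with respect to $d$. It suffices to obtain error $\varepsilon\sigma_\beta/2$ at the centers $x_k$ of a cover. Write $\varepsilon':=\varepsilon/250$ and $Y_k:=v(h+\tilde\omega-Tx_k)$.

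For (a), rescale so that $\sigma_\beta=1$. By (7), $\mathbb P\{\|S\|_v>t\}\le\beta/t$ for $t>1$. Since $\|e_i\|_v\le a_i$ and $\sum_ia_i^\kappa\le\beta$, we also have $\mathbb P\{S^*>t\}\le2^{\kappa+1}\beta t^{-\kappa}$. Integrating (10) and using Jensen's inequality gives, for $A'>3$,
$$\mathbb E(\|\omega\|_v-A')^+\le\mathbb E(\|S\|_v-A')^+\le C\beta\big((A')^{-1}+(A')^{1-\kappa}\big).$$
This is at most $\varepsilon'\beta$ for a suitable $A'=(2/\varepsilon)^C$. By (4), Lemma 4 applies at accuracy $\varepsilon'$ with
$$y_k=v(h-Tx_k),\qquad A=A'+1,\qquad Z_k=0,\qquad R=(\|\omega\|_v-A')^+.$$
It yields error $108\varepsilon'\le\varepsilon/2$.

For (b) and (c), suppose first that $\pi=\beta$. Then $\beta^{-1}\le\pi_0^{-1}m_*^{1-1/\kappa}$, and (a) gives the claim after enlarging $K$.

Otherwise (11) holds. Normalize as in (12), so that $\sigma_\beta\ge1$. Let $G_k$ and $Z_k$ be the variables of Lemma 3 for $x_k$. By (13),
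$$|Y_k-\mathbb EG_k|\le(1+A')+Z_k+(J-A')^+.$$
Separating the cases $\ell=1$ and $\ell\ge2$ and applying Lemma 2, we get
$$\mathbb E(J-A')^+\le\sum_i\mathbb E[J_i;J_i>A']+\mathbb E[J(\ell-1)^+]\le C\pi(A')^{1-\kappa}+C\pi^2\delta^{-2\kappa}.$$
For a suitable $A'=(2/\varepsilon)^C$, and by the choice of $\pi_0$, this is at most $\varepsilon'\pi$. Likewise $\mathbb E[e^{Z_k}-1]\le4\pi^2\le\varepsilon'\pi$. Since $\pi^{-1}=\pi_0^{-1}m_*^{1-1/\kappa}$, the stated $N$ is enough for Lemma 4. Together with Proposition 1, it gives error $117\varepsilon'\le\varepsilon\sigma_\beta/2$. $\square$

Part (a) has the familiar order $1/\beta$. We include it because Section 4 shows that its exponent is optimal over a whole range of risk levels.

**Corollary 1** *Suppose that $M_1<\infty$ and that (1) has an optimal solution. Approximate $Q_1$ by Theorem 1(a), and $Q_\beta$ by any applicable part of Theorem 1. With probability at least $0.9$, every minimizer of $cx+\hat Q_1(x)+\rho\hat Q_\beta(x)$ over $X$ is within $2\varepsilon(\sigma_1+\rho\sigma_\beta)$ of optimal in (1).*

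*If moreover Assumption 2 holds, the model is $\chi$-balanced and $cx\ge0$ on $X$, then each such minimizer is optimal up to a factor $1+C\chi^2\varepsilon$.*

**Proof.** The two objectives differ uniformly by at most $\varepsilon(\sigma_1+\rho\sigma_\beta)$. For the second claim, apply Lemma 1 at an optimal solution. $\square$

**Remark 1** A convex approximation that adds constants to the linear pieces of $v_{LP}$ is 1-Lipschitz in $\|\cdot\|_v$. The shifted LP-relaxation of Romeijnders et al. (2016) is an example. Such a function satisfies (3), and (4) with $\gamma=0$, so Theorem 1 applies to it. For polyhedral $X$, the sampled model is then a linear program.

## 4 Lower bounds.

We now let $X=\{0\}$ and $h=0$, so that the task is to estimate $\mathrm{CVaR}_\beta[v(\omega)]$. A *black-box method* knows $\beta$ and the law of $\omega$. It may evaluate $v$ at $N$ points, chosen adaptively and at random. For convex $v$, each evaluation also returns an arbitrary subgradient. The method is *$\varepsilon$-accurate* on a class of models if, for every member, its relative error is at most $\varepsilon$ with probability at least $2/3$.

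Our hard instances are rational polyhedral norms. The dual unit ball of such a norm has the form $\{\lambda:\lambda W\le q\}$. The norm is therefore the value function of a 1-balanced continuous recourse model. As in Theorem 1, the number of second-stage variables is unrestricted.

### 4.1 Hiding a source of risk.

We use the standard technique of planting a feature that single queries are unlikely to detect; compare Brieden et al. (2001).

**Lemma 5** *Let $v_0$ and $v_\xi\ge v_0$ be norms, where $\xi$ is a random index. Suppose that $\mathbb P_\xi\{v_\xi(s)>v_0(s)\}\le p$ for every $s$, and that for every $\xi$,*
$$(1-\varepsilon)\,\mathrm{CVaR}_\beta[v_\xi(\omega)]>(1+\varepsilon)\,\mathrm{CVaR}_\beta[v_0(\omega)].$$
*Then every black-box method that is $\varepsilon$-accurate on these norms has $N\ge1/(3p)$.*

**Proof.** Where the two norms agree, a subgradient of $v_0$ is also one of $v_\xi$. So with probability at least $1-Np$, a run on $v_0$ is also a valid run on $v_\xi$. Its output is accurate for $v_0$ with probability at least $2/3$, and no output is accurate for both. Hence $2/3-Np\le1/3$. $\square$

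The next lemma bounds the risk of the norms $v_0$ that do the hiding.

**Lemma 6** *For all $t>0$ and $\beta\in(0,1]$,*
$$\mathrm{CVaR}_\beta\Big[\sum_i(|\omega_i|-t)^+\Big]\le C\big(mt^{1-\kappa}+(m/\beta)^{1/\kappa}\big).$$

**Proof.** Put $u:=(m/\beta)^{1/\kappa}$ and $U_i:=\min\{(|\omega_i|-t)^+,u\}$. Then $(|\omega_i|-t)^+\le U_i+(|\omega_i|-u)^+$. By (5) and (6), the last terms contribute at most $Cmu^{1-\kappa}/\beta=Cu$.

Let $\mu:=\sum_i\mathbb EU_i\le Cmt^{1-\kappa}$. Integrating the tail gives $\sum_i\mathbb EU_i^{2\kappa}\le2mu^\kappa=2\beta u^{2\kappa}$. Splitting at $w:=m^{1/\kappa}=\beta^{1/\kappa}u$ gives
$$\sum_i\mathbb EU_i^2\le w\mu+u\sum_i\mathbb E[|\omega_i|;|\omega_i|>w]\le C\beta^{1/\kappa}u(\mu+u).$$
The inequality of Rosenthal (1970) now yields
$$\mathbb E\Big|\sum_iU_i-\mu\Big|^{2\kappa}\le C\Big(\sum_i\mathbb EU_i^2\Big)^{\kappa}+C\sum_i\mathbb EU_i^{2\kappa}\le C\beta(\mu+u)^{2\kappa}.$$
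By (8), $\mathrm{CVaR}_\beta[\sum_iU_i]\le C(\mu+u)$. $\square$

### 4.2 Matching lower bounds.

**Theorem 2** *Consider a black-box method that is $\varepsilon$-accurate on all rational polyhedral norms, where $\varepsilon\le1/2$.*

*(a) Under Assumptions 1 and 2, for all $m$ and $\beta\in(0,1]$,*
$$N\ge C^{-1}\min\{\beta^{-1},m^{1-1/\kappa}\}.$$

*(b) Let the components be i.i.d., with a fixed nondegenerate law satisfying Assumption 1 for some $\kappa>2$. Let $\beta=m^{-b}$ with $0<b\le\kappa/2-1$, and let $0<\theta<b\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2$. Then $N\ge m^\theta$ for all large $m$, even if the repair prices are supplied to the method.*

**Proof.** (a) We hide a component. Let $k:=\lceil\Lambda\max\{\beta m,m^{1/\kappa}\}\rceil$, where $\Lambda\ge1$ is a constant chosen below. If $k>m$, then $\min\{\beta^{-1},m^{1-1/\kappa}\}<\Lambda$, and the claim follows because at least one evaluation is needed.

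Otherwise, let $v_0(s)$ be the average of the $k$ largest numbers $|s_j|$. Let $v_i(s):=\max\{v_0(s),|s_i|\}$, with $i$ uniform on $\{1,\dots,m\}$. At any point $s$, fewer than $k$ indices satisfy $|s_i|>v_0(s)$. So we may take $p=k/m$ in Lemma 5.

For every $t>0$ we have $v_0(s)\le t+k^{-1}\sum_j(|s_j|-t)^+$. Lemma 6 with $t=(m/k)^{1/\kappa}$ gives
$$\mathrm{CVaR}_\beta[v_0(\omega)]\le C\big((m/k)^{1/\kappa}+k^{-1}(m/\beta)^{1/\kappa}\big)\le C\Lambda^{-1/\kappa}\beta^{-1/\kappa}.$$
On the other hand, (7) and Assumption 2 give
$$\mathrm{CVaR}_\beta[v_i(\omega)]\ge\mathrm{CVaR}_\beta[|\omega_i|]\ge c_0\beta^{-1/\kappa}.\tag{17}$$
For $\Lambda$ large, the ratio of the two risks exceeds 3. Lemma 5 gives $N\ge m/(3k)$, as required.

(b) We hide a direction. Choose $\theta<\theta_1<\theta_2<b$ with $\theta_2/\theta_1>(\frac{1+\varepsilon}{1-\varepsilon})^2$, and put $u:=\sqrt{2\theta_1\ln m}$. Consider the norm
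$$\Psi(s):=\min_{s'}\{u\|s'\|_2+\|s-s'\|_1\},$$
which Montgomery-Smith (1990) used to describe the tails of sums with random signs. Choose a rational polyhedral norm $v_0$ with $\Psi\le v_0\le(1+1/m)\Psi$. For $\xi$ uniform on $\{-1,1\}^m$, let
$$v_\xi(s):=\max\{v_0(s),|\xi\cdot s|\}.$$
For large $m$ we have $u\ge1$ and hence $v_0(e_i)\ge1$. All these norms therefore have the same repair prices.

Let $s'$ attain $\Psi(s)$. If $v_\xi(s)>v_0(s)$, then $|\xi\cdot s'|>u\|s'\|_2$. By Hoeffding's inequality, this has probability at most $p:=2m^{-\theta_1}$.

We first bound the risk of $v_0$ from above. Let $\varsigma^2:=\mathbb E\omega_1^2$ and $t:=m^{1/\kappa}$. Let $\omega^t$ be $\omega$ with its components clipped to $[-t,t]$. For $\lambda:=1/(t^2\ln m)$, the inequality $e^z\le1+ze^z$ gives
$$\mathbb E\exp(\lambda\|\omega^t\|_2^2)\le\exp(\lambda m\varsigma^2e^{1/\ln m}).$$
By (8) and $\kappa>2$,
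$$\mathrm{CVaR}_\beta[\|\omega^t\|_2]^2\le\mathrm{CVaR}_\beta[\|\omega^t\|_2^2]\le m\varsigma^2e^{1/\ln m}+bt^2\ln^2m=(1+o(1))m\varsigma^2 .$$
Since $1+b\le\kappa/2$, Lemma 6 gives $\mathrm{CVaR}_\beta[\|\omega-\omega^t\|_1]\le C\sqrt m$. As $u\to\infty$, we conclude that

$$\mathrm{CVaR}_\beta[v_0(\omega)]\le(1+o(1))\,\varsigma\sqrt{2\theta_1m\ln m}.\tag{18}$$

Next we bound the risk of $v_\xi$ from below. Because $b>\theta_2$, we can fix $w>0$ such that the standard normal tail at $w$ exceeds $p_0:=\exp(-bw^2/(2\theta_2))$. Split the indices into $B:=\lfloor2\theta_2w^{-2}\ln m\rfloor$ blocks, each of size at least $\lfloor m/B\rfloor$.

Lyapunov's central limit theorem applies uniformly in the signs. So for large $m$, the sum of $\xi_i\omega_i$ over a block of size $n$ exceeds $w\varsigma\sqrt n$ with probability at least $p_0$. All blocks do so with probability at least $p_0^B\ge\beta$. By (7), uniformly in $\xi$,

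$$\mathrm{CVaR}_\beta[v_\xi(\omega)]\ge w\varsigma B\sqrt{\lfloor m/B\rfloor}=(1-o(1))\,\varsigma\sqrt{2\theta_2m\ln m}.\tag{19}$$

By (18), (19) and Lemma 5, $N\ge m^{\theta_1}/6\ge m^\theta$ for large $m$. $\square$

For a single decision, (16) is a black-box method with $N$ evaluations. Lemma 1 and Theorems 1 and 2 therefore give the table in the introduction.

**Corollary 2** *Fix a law satisfying Assumptions 1 and 2 for the i.i.d. components. Fix $\chi\ge1$, $\varepsilon\in(0,1/2]$ and $b>0$, and let $\beta=m^{-b}$. Let $N^*$ be the least number of evaluations of a black-box method that is $\varepsilon$-accurate on all $\chi$-balanced mixed-integer models. Let $N_a^*$ be the same number when the repair prices are supplied. As $m\to\infty$:*

*(i) If $b\le\kappa/2-1$, then $m^{b(\frac{1-\varepsilon}{1+\varepsilon})^2-o(1)}\le N_a^*\le N^*=O(m^b)$.*

*(ii) If $b>\kappa/2-1$, then $N^*=\Theta(m^{\min\{b,1-1/\kappa\}})$ and $N_a^*=O(1)$.*

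**Remark 2** A nondegenerate centered law with all moments finite satisfies Assumption 1 for every $\kappa$, after rescaling. Theorem 2(b) then applies for every $b$. For normal, lognormal or Weibull components, therefore, no number of evaluations polynomial in $m$ achieves relative error $1/2$ at all risk levels.

### 4.3 Unbiased sampling.

We finally compare Theorem 1(b) with importance sampling. Call a random family of scenarios $\omega^1,\dots,\omega^N$ with weights $w_j\ge0$ *unbiased* if
$$\mathbb E\sum_jw_j\mathbf 1\{\omega^j\in E\}=\mathbb P\{\omega\in E\}$$
for all Borel sets $E$. Its estimate of the CVaR is $\inf_\alpha\{\alpha+\beta^{-1}\sum_jw_j(v(\omega^j)-\alpha)^+\}$.

**Proposition 2** *Under Assumptions 1 and 2 there is a constant $C$ such that the following holds for $\beta\le1/(Cm)$. If an unbiased family does not depend on $v$, and its estimate is $\frac12$-accurate on the value functions $v(s)=|s_i|$, $i=1,\dots,m$, then $N\ge m/2$.*

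**Proof.** Put $t:=c_0\beta^{-1/\kappa}/8$. Say that a scenario *isolates* $i$ if $i$ is its only component exceeding $t$ in absolute value. Let $R_i$ be the sum of $\beta^{-1}w_j|\omega_i^j|$ over the scenarios in which $i$ and some other component both exceed $t$ in absolute value. By unbiasedness, independence and (5),
$$\mathbb ER_i\le\beta^{-1}\frac{\kappa}{\kappa-1}\,t^{1-\kappa}\cdot mt^{-\kappa}\le t/10,$$
provided that $m\beta$ is small enough. So $R_i\le t$ with probability at least $0.9$.

If $R_i\le t$ and no scenario isolates $i$, then the choice $\alpha=t$ shows that the estimate for $|s_i|$ is at most $2t$. By (17), this is less than half the true value. Hence $i$ must be isolated with probability at least $2/3-0.1>1/2$. Each scenario isolates at most one index, and summing over $i$ gives $N\ge m/2$. $\square$

## 5 Discussion.

Fat tails and extreme risk aversion do make a high-dimensional recourse model easier to approximate, but for $\kappa>2$ only beyond a critical risk level. Down to $\beta=m^{1-\kappa/2}$, a large loss can come from many small deviations in a direction that is hard to find. No black-box method then improves on the exponent of ordinary sampling as $\varepsilon\downarrow0$. Polynomially below this level, single large components determine the risk, and the risk level can be exchanged for stress.

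The effort required is therefore not monotone in $\beta$. With known repair prices, its exponent drops from $\kappa/2-1$ to zero whenever $\kappa>2$. With unknown prices, the largest exponent over all risk levels is $\max\{1-1/\kappa,\ \kappa/2-1\}$, and a drop occurs exactly when $\kappa>2+\sqrt2$.

These results have several limits. They count scenarios and evaluations, and the sampled problem is still a mixed-integer program unless $v$ is first replaced by a convex approximation. For discontinuous $v$ and infinite $X$, the covering number may be infinite when $\varepsilon\sigma_\beta$ is small compared with $\gamma$. The lower bounds concern values obtained through black-box access, and do not cover methods that inspect $W$ and $q$. We have not optimized the dependence on $\varepsilon$ or on the covering number.

Natural next questions concern components whose dependence cannot be expressed through $L$, and whether the exchange in Proposition 1 can be applied stage by stage to nested risk measures.
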